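\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Acceleration with Memory for Convex Non-smooth Composite Functions:
A Corrected Rate with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated first-order methods reduce the error on a strongly convex composite
objective by a factor of about $e^{-\sqrt{\mu/L}}$ per iteration. Dosti,
Vorobyov and Charalambous have stated that memory terms raise this exponent to
as much as $\sqrt{2\mu/L}$. We show that their theorem is false as stated, even
for quadratics and with the weights used in their experiments, so it has no
proof at full strength. We then prove a corrected theorem for the same
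algorithm, using a single proximal inequality and no estimating sequences.
Without memory, the second of their two bounds holds with its exact constant,
once the initial error and the Lipschitz estimate are read correctly. With their
one-step memory, and Lipschitz estimates of at least $100\mu$, the exponent
$\sqrt{2\mu/L}$ holds up to a loss of order $\mu/L$, which is unavoidable, and a
further explicit loss if the line-search may lower its estimate.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{cceleration} of gradient methods is classically analyzed with
estimating sequences, as for the Fast Gradient Method (FGM) \cite{Nesterov}.
FISTA \cite{FISTA} carries acceleration over to composite objectives. Its
strongly convex versions with backtracking have short proofs based on potential
functions \cite{CC,FV,AST}; see also \cite{LW} for general constant momentum.

Several methods improve on the FGM exponent $\sqrt{\mu/L}$. For composite
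objectives, Aujol, Dossal and Rondepierre \cite{ADR} reach
$\sqrt{2\mu/L}-O(\mu/L)$ with a heavy-ball variant, and Ushiyama
\cite{Ushiyama} removes the second-order loss with another scheme. The optimal
rate for the distance to the minimizer is attained in \cite{ITEM} for smooth
objectives and in \cite{ProxITEM} for composite ones.

Dosti, Vorobyov and Charalambous take a different route, in which earlier
estimating functions are fed back into the current one. They treat smooth
objectives in \cite{SFGM} and composite objectives with backtracking in
\cite{DVC}. The main result of the latter, \cite[Theorem~4]{DVC}, replaces $\mu$
in the exponent by a memory-dependent number $\sigma_k\in[\mu,2\mu]$. Our aim
was a simpler proof of that theorem. This aim cannot be met literally, because
the theorem is false. We contribute the following instead.
\begin{itemize}
\item We refute both of its bounds. With the weights used in the experiments of
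\cite{DVC}, they can fail by an exponentially growing factor. With other
admissible weights, the method need not converge to the minimizer.
\item We prove a corrected theorem for the unchanged algorithm. It keeps
$\sigma_k$ in the exponent, allows backtracking in both directions, and covers
every $\gamma_0\ge0$.
\item We replace the estimating functions, and the recursion for their minima,
by a weighted sum of two instances of one inequality. We obtain the rate for all
$\gamma_0$ at once from a $2\times2$ linear inequality.
\end{itemize}
The potential argument without memory is the known one \cite{CC,FV,AST}. With
memory, we subtract $\frac\mu2\|x-x^*\|^2$ from the potential and recover it
afterwards by averaging. This device is taken from \cite{ADR,Ushiyama}, which
are the closest earlier analyses; the subtracted term also appears in
\cite{ITEM}. Those papers concern other algorithms. What is added here is the
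treatment of the delayed term and of the extrapolation rule of \cite{DVC} under
varying step sizes.

Section~\ref{s:pre} fixes the notation, and Section~\ref{s:method} recalls the
method and gives the one-step estimate. Section~\ref{s:conv} contains the
corrected rates and Section~\ref{s:ex} the counterexamples.
Section~\ref{s:end} lists what remains open. The proofs are collected in the
Appendix and use no cited result.

\section{Preliminaries}\label{s:pre}
As in \cite{DVC}, let $F=\hat f+\tau\hat g$ on $\mathbb R^n$, where $\tau>0$,
$\hat g$ is convex and lower semi-continuous, and $\hat f$ is $L_{\hat f}$-smooth
and $\mu$-strongly convex with $\mu>0$. Let $x^*$ be the minimizer and
$R=\|x_0-x^*\|$. The method commutes with translations, so we take $x^*=0$ and
$F(x^*)=0$. By strong convexity,
\[
h(x)\triangleq 2F(x)-\mu\|x\|^2\ge0 .
\]
Define
\[
m_L(y;x)=\hat f(y)+\langle\nabla\hat f(y),x-y\rangle+\tfrac L2\|x-y\|^2
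+\tau\hat g(x),\qquad T_L(y)=\arg\min_x m_L(y;x).
\]
We call $L$ \emph{accepted at $y$} if $F(T_L(y))\le m_L(y;T_L(y))$. Every
$L\ge L_{\hat f}$ is accepted. Apart from $h\ge0$, the only fact about $F$ that
we need is the following form of the proximal inequality of \cite{FISTA}.

\begin{lemma}\label{l:prox}
If $L$ is accepted at $y$ and $x_+=T_L(y)$, then for all $z$
\begin{equation}\label{prox}
2F(x_+)+L\|x_+-z\|^2\le 2F(z)+(L-\mu)\|y-z\|^2 .
\end{equation}
\end{lemma}

\section{The Method}\label{s:method}
Algorithm~1 of \cite{DVC} takes $v_0=x_0$, $\gamma_0\ge0$, $L_0>0$, $\eta_u>1$
and $\eta_d\in(0,1]$. Its memory is given by weights $\beta_{j,k}\in[0,1]$, with
\begin{equation}\label{weights}
b_k\triangleq\sum_{j=1}^{k-1}\beta_{j,k}\gamma_j\le\min(\gamma_k,\mu),\qquad
b_kw_k\triangleq\sum_{j=1}^{k-1}\beta_{j,k}\gamma_jv_j,\qquad
\sigma_k\triangleq\mu+b_k .
\end{equation}
In particular $b_0=b_1=0$. Iteration $k$ computes $\alpha_k>0$ and the new
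points from \cite[(24), (25), (34), (38)]{DVC}:
\begin{align}
\gamma_{k+1}&=\ell_k\alpha_k^2=(1-\alpha_k)\gamma_k+\alpha_k\sigma_k,\label{gam}\\
y_k&=\frac{\gamma_{k+1}x_k+\alpha_k\gamma_kv_k+\alpha_k^2b_kw_k}
{\gamma_{k+1}+\alpha_k\gamma_k+\alpha_k^2b_k},
\qquad x_{k+1}=T_{\ell_k}(y_k),\label{y}\\
\gamma_{k+1}v_{k+1}&=(1-\alpha_k)\gamma_kv_k
+\alpha_k\bigl(\mu y_k+b_kw_k-\ell_k(y_k-x_{k+1})\bigr).\label{v}
\end{align}
Here $\ell_{-1}=L_0$, and $\ell_k$ is the first of the values
$\eta_u^i\eta_d\ell_{k-1}$, $i=0,1,\dots$, that is accepted at the corresponding
$y_k$. Hence $\eta_d\ell_{k-1}\le\ell_k\le\max(L_0,\eta_uL_{\hat f})$. As in
\cite[Lemma~2]{DVC}, we assume $\alpha_k<1$, or equivalently $\ell_k>\sigma_k$,
at the iterations considered.

\begin{definition}
The method has \emph{no memory} if all weights vanish. It has \emph{one-step
memory} if $\beta_{j,k}=0$ for $j<k-1$. The \emph{standard weights} are the
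one-step weights $\beta_{k-1,k}=\min(1,\mu/\gamma_{k-1})$, used in the
experiments of \cite{DVC}.
\end{definition}
With one-step memory and $k\ge2$, we have $w_k=v_{k-1}$ and
$b_k\le\min(\gamma_{k-1},\mu)$, with equality for the standard weights. By
\eqref{gam}, $\min(\gamma_k,\mu)$ is non-decreasing. So the standard weights
satisfy \eqref{weights} and make $\sigma_k$ non-decreasing.

We rescale the parameters by setting
\[
A_k=\prod_{j<k}(1-\alpha_j)^{-1},\qquad a_k=A_{k+1}-A_k=\alpha_kA_{k+1},\qquad
G_k=A_k\gamma_k,\qquad q_k=\mu/\ell_k .
\]
Then \eqref{gam} gives $\alpha_k\ge q_k$ and
\begin{equation}\label{AG}
G_{k+1}=G_k+\sigma_ka_k,\qquad \ell_ka_k^2=A_{k+1}G_{k+1},\qquad
\mu(A_k-1)\le G_k-\gamma_0\le2\mu(A_k-1).
\end{equation}
The next lemma takes the place of the estimating sequences.

\begin{lemma}\label{l:step}
Let $p_k=(G_kv_k+a_kb_kw_k)/G_{k+1}$, $e_k=b_k(w_k-y_k)/\ell_k$ and
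$u_{k+1}=v_{k+1}-e_k$. Then
\begin{equation}\label{id}
(1-q_k)y_k-(1-\alpha_k)x_k=\alpha_k(p_k-e_k),\qquad
x_{k+1}-(1-\alpha_k)x_k=\alpha_ku_{k+1},
\end{equation}
and
\begin{equation}\label{step}
A_{k+1}h(x_{k+1})+G_{k+1}\|u_{k+1}\|^2\le
A_kh(x_k)+G_{k+1}\|p_k-e_k\|^2+2q_kA_{k+1}F(x_{k+1}).
\end{equation}
\end{lemma}
The coefficients of $v_k$ and $w_k$ in $p_k$ add up to less than one. The proof
of Theorem~\ref{t:pot} uses this deficit to pay for the return of $v_k$ as the
memory term of the next iteration.

\section{Convergence Analysis}\label{s:conv}
Put
\[
D=\min\bigl\{2(F(x_0)-F(x^*)),\,4\ell_0R^2\bigr\}+\gamma_0R^2,\qquad
\Delta_k=\sum_{j=1}^k\Bigl(40q_j+(1-\sqrt{\eta_d})\sqrt{q_j}\Bigr).
\]
We first bound the error in terms of $A_k$.

\begin{theorem}\label{t:pot}
Let $\gamma_0\ge0$ and $k\ge1$.
\begin{enumerate}
\item With no memory, $F(x_k)-F(x^*)\le D/(2A_k)$.
\item With one-step memory and all $\ell_j\ge100\mu$,
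$F(x_k)-F(x^*)\le3De^{\Delta_k}/A_k$.
\end{enumerate}
\end{theorem}

The growth of $A_k$ is a purely scalar question.

\begin{lemma}\label{l:growth}
Suppose that $\sigma_k$ is non-decreasing, and let
$\Theta_k=\frac12\sum_{j<k}\sqrt{\sigma_j/\ell_j}$. For every $\gamma_0\ge0$,
\[
\sqrt{\sigma_kA_k}\ge\sqrt\mu\cosh\Theta_k+\sqrt{\gamma_0}\sinh\Theta_k .
\]
\end{lemma}

To compare with \cite{DVC}, write
$S_k(L)=2\sinh\bigl(\frac{k+1}2\sqrt{\sigma_k/L}\bigr)$. Theorem~4 there asserts,
for all weights satisfying \eqref{weights}, that
\begin{align}
F(x_k)-F(x^*)&\le\frac{\mu(L_0+\gamma_0)R^2}{L_k\,S_k(L_k)^2}
&&\text{if }\gamma_0\in[0,\mu],\tag{C1}\label{C1}\\
F(x_k)-F(x^*)&\le\frac{2\mu(L_0+\gamma_0)R^2}{(\gamma_0-\mu)\,S_k(L_k)^2}
&&\text{if }\gamma_0\in[2\mu,3L_0+\mu].\tag{C2}\label{C2}
\end{align}
The symbol $L_k$ means $\ell_k$ in the analysis of \cite{DVC} and $\ell_{k-1}$
in its pseudo-code. Section~\ref{s:ex} refutes both claims under either reading.
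The corrected statement is as follows.

\begin{theorem}\label{t:main}
Let $k\ge1$ and $\bar L_k=\max(L_0,\ell_0,\dots,\ell_{k-1})$.
\begin{enumerate}
\item With no memory and $\gamma_0\in(\mu,3L_0+\mu]$,
\begin{equation}\label{main1}
F(x_k)-F(x^*)\le\frac{2\mu D}{(\gamma_0-\mu)\,S_k(\bar L_k)^2}.
\end{equation}
\item With the standard weights, any $\gamma_0\ge0$ and all $\ell_j\ge100\mu$,
\begin{equation}\label{main2}
F(x_k)-F(x^*)\le\frac{C\mu D\,e^{\Delta_k}}{(\gamma_0+\mu)\,S_k(\bar L_k)^2},
\end{equation}
where $C$ is an absolute constant. With no memory, \eqref{main2} holds for every
$\gamma_0\ge0$, without the factor $e^{\Delta_k}$ and without the condition
$\ell_j\ge100\mu$.
\end{enumerate}
\end{theorem}

The argument in \cite{DVC} relies on the inequality
\begin{equation}\label{init}
F(x_0)-F(x^*)\le\tfrac12L_0R^2,
\end{equation}
which can fail (Example~\ref{e:init}). When it holds, $D\le(L_0+\gamma_0)R^2$.
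Then \eqref{main1} gives exactly \eqref{C2} with $\bar L_k$ in place of $L_k$,
and \eqref{main2} gives the same with memory, up to the factor $Ce^{\Delta_k}$.
When it fails, we still have $D\le(4\ell_0+\gamma_0)R^2$. For $\gamma_0\le\mu$,
the prefactor in \eqref{main2} lacks the factor $\mu/L_k$ claimed in \eqref{C1}.

If $\eta_d=1$ and $L_0\ge100\mu$, the condition on $\ell_j$ is automatic,
$\bar L_k=\ell_{k-1}$, and $\Delta_k\le40k\mu/L_0$. If the estimates vary
widely, it is better to combine Theorem~\ref{t:pot} and Lemma~\ref{l:growth}
directly, which gives
\[
F(x_k)-F(x^*)\le24D\,e^{\Delta_k-2\Theta_k}.
\]
For $\sigma_j=2\mu$ and the value $\eta_d=0.9$ used in \cite{DVC}, iteration $j$
contributes at least $1.36\sqrt{q_j}-40q_j$ to the decay exponent.

\section{Counterexamples}\label{s:ex}
\subsection{Quadratic Objectives}
For $\mu\le c\le L$, take $\hat g=0$ and
\[
\hat f(x)=\tfrac12\bigl(c\,x_{(1)}^2+\mu x_{(2)}^2+Lx_{(3)}^2\bigr),\qquad
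x_0=(1,0,0),\qquad L_0=L .
\]
Both $\mu$ and $L_0$ are exact, and \eqref{init} holds. The iterates stay on the
first axis, so we treat them as numbers. We have $x_{k+1}=(1-c/\ell_k)y_k$, and a
trial value is accepted at $y\ne0$ exactly when it is at least $c$.

In the first three examples $c=\mu=1$ and $\gamma_0>0$. Then \eqref{v} becomes
\begin{equation}\label{lin}
\gamma_{k+1}v_{k+1}=(1-\alpha_k)\gamma_kv_k+\alpha_kb_kw_k ,
\end{equation}
and all iterates are positive.

\begin{example}[The exponent is too large]\label{e:exp}
Take $L=8$, $\eta_d=1$ and the standard weights, so that $\ell_k=8$. Since
$\alpha_k\ge1/8$ and $\gamma_k\ge1-1/A_k$, we get $b_k\to1$, and then
$\gamma_k\to2$ and $\alpha_k\to\frac12$. Hence
\[
v_{k+1}=\bigl(\tfrac12+o(1)\bigr)v_k+\bigl(\tfrac14+o(1)\bigr)v_{k-1}.
\]
As $0.8^2<\frac12\cdot0.8+\frac14$, induction shows that $v_k/0.8^k$ is bounded
away from zero. The coefficient of $v_k$ in \eqref{y} has a positive limit, so
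$F(x_k)/0.64^k$ is also bounded away from zero. The right-hand sides of
\eqref{C1} and \eqref{C2} are $(e^{-1/2}+o(1))^k$, and $e^{-1/2}<0.61$. Thus both
claims fail by an exponentially growing factor, for every admissible
$\gamma_0>0$. The same iterates arise for $\eta_d=1/16$ and $\eta_u=16$, because
the trial value $\frac12$ is always rejected.

For general $L>2$, put $q=1/L$ and $\alpha=\sqrt{2q}$. The same argument gives
$\liminf F(x_k)^{1/k}\ge r^2$, where $r$ is the positive root of
$r^2=(1-\alpha)r+\alpha/2$. Since $2\log r=-\sqrt{2q}+q/2+O(q^{3/2})$, the
constant $40$ in $\Delta_k$ cannot be lowered below $\frac12$.
\end{example}

\begin{example}[General weights do not give convergence]\label{e:weights}
Keep $L=8$ and $\eta_d=1$, and take $\gamma_0\in\{1,2\}$. For $k\ge2$, let
$\beta_{1,k}=1/\gamma_1$ be the only non-zero weight. Then $b_k=1\le\gamma_k$, so
\eqref{weights} holds. Again $\gamma_k\to2$ and $\alpha_k\to\frac12$. Now
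\eqref{lin} gives $\liminf v_k\ge v_1/4$, and therefore $\liminf F(x_k)>0$.
\end{example}

\begin{example}[The latest estimate cannot replace $\bar L_k$]
Fix $k$. Take no memory, $L=4^{k+2}$, $\eta_d=\frac14$ and $\gamma_0=3L+1$. Then
$\ell_j=4^{k+1-j}$ for $j\le k$. Since $\gamma_{j+1}\ge1$, \eqref{lin} gives
\[
v_{j+1}=(1-\alpha_j/\gamma_{j+1})v_j\ge(1-2^{j-k-1})v_j ,
\]
so $v_j\ge\frac12$ for $j\le k$. By \eqref{id}, $x_k$ is a convex combination of
$v_0,\dots,v_k$, whence $F(x_k)\ge\frac18$. But $L_k\le16$, so the right-hand
side of \eqref{C2} tends to zero as $k\to\infty$.
\end{example}

\begin{example}[The prefactor in \eqref{C1} is too small]
Take $L=1$, $\eta_d=1$, $\gamma_0=\mu$, and either no memory or the standard
weights. For an integer $N\ge3$, let $\varphi=\pi/N$, $c=\sin^2\varphi$ and
$k=N^2$. Let $\mu\to0$ with $N$ fixed. For each $j$, \eqref{gam} gives
$\gamma_j/\mu\to1$ and $\alpha_j/\sqrt\mu\to1$. In the variables $x_j$ and
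$d_j=\sqrt\mu\,v_j$, the recursion \eqref{y}--\eqref{v} therefore tends to
\[
y_j=x_j+d_j,\qquad x_{j+1}=y_j\cos^2\varphi,\qquad d_{j+1}=x_{j+1}-x_j,
\qquad d_0=0 .
\]
Its solution is $x_j=\cos^j\varphi\,\cos j\varphi$. So $F(x_k)$ tends to
$\frac12\sin^2\varphi\cos^{2k}\varphi$, which is asymptotic to
$\pi^2e^{-\pi^2}/(2k)$ for large $N$. The right-hand side of \eqref{C1} is at
most $(1+\mu)/(k+1)^2$, and $\Delta_k\to0$ as $\mu\to0$. Hence no factor of the
form $Ce^{\Delta_k}$ repairs \eqref{C1}.
\end{example}

\subsection{A Non-smooth Objective}
\begin{example}[The initial error]\label{e:init}
For $F(x)=\frac12x^2+|x|$, we have $F(x_0)/R^2\to\infty$ as $x_0\to0$. So for any
fixed $L_0$, inequality \eqref{init} fails near the minimizer. So do \eqref{C1}
and \eqref{C2} at $k=0$, for every admissible $\gamma_0$, including
$\gamma_0=0$.
\end{example}

\section{Conclusion and Discussion}\label{s:end}
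The bounds of \cite[Theorem~4]{DVC} do not hold. One cause is that the constant
$\Psi$, subtracted in \cite[(19)]{DVC} to obtain an estimating sequence, is
discarded when the values $\phi_k^*$ are computed in the proof of Lemma~3 there.
The two halves of that argument thus concern different functions. Nevertheless,
Theorem~\ref{t:main} confirms the predicted factor $\sqrt2$ in the exponent, to
leading order, for the standard weights and $\eta_d=1$.

Our result with memory has limits. The constants $40$ and $100$ are crude: for
constant $\ell_j=L$ and $\eta_d=1$, the bound decays only if $L/\mu>800$, and it
improves on the FGM exponent only from about $L/\mu=10^4$. We do not know whether
the term with $\eta_d$ in $\Delta_k$ is needed, or what the best prefactor is for
$\gamma_0\le\mu$. Longer memories are not covered, and Example~\ref{e:weights}
shows that they require a condition stronger than \eqref{weights}.

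\appendix[]
Within a single iteration we drop the index $k$ and write $+$ for $k+1$.

\section*{Proof of Lemma~\ref{l:prox}}
\begin{proof}
Acceptance, the $L$-strong convexity of $m_L(y;\cdot)$, and the $\mu$-strong
convexity of $\hat f$ give, in turn,
\[
F(x_+)+\tfrac L2\|x_+-z\|^2\le m_L(y;x_+)+\tfrac L2\|x_+-z\|^2\le m_L(y;z)
\le F(z)+\tfrac{L-\mu}2\|y-z\|^2 .\qedhere
\]
\end{proof}

\section*{Proof of Lemma~\ref{l:step}}
\begin{proof}
Since $\gamma_+=\ell\alpha^2$, equation \eqref{y} says that
$\frac{\alpha\gamma}{\gamma_+}(v-y)=y-x-e$. Also
$\gamma_+p=(1-\alpha)\gamma v+\alpha bw$. Therefore
\[
\alpha p=(1-\alpha)\tfrac{\alpha\gamma}{\gamma_+}(v-y)+e+(\alpha-q)y
=(1-q)y-(1-\alpha)x+\alpha e .
\]
This is the first identity in \eqref{id}. Equation \eqref{v} says that
$\alpha(v_+-p)=x_+-(1-q)y$, and adding it gives the second.

Now add \eqref{prox} at $z=x$ with weight $1-\alpha$ and at $z=0$ with weight
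$\alpha-q\ge0$. The squares combine as
\begin{align*}
(1-\alpha)\|x_+-x\|^2+(\alpha-q)\|x_+\|^2
&=\|x_+-(1-\alpha)x\|^2+\alpha(1-\alpha)\|x\|^2-q\|x_+\|^2,\\
(1-q)\bigl[(1-\alpha)\|y-x\|^2+(\alpha-q)\|y\|^2\bigr]
&=\|(1-q)y-(1-\alpha)x\|^2+(\alpha-q)(1-\alpha)\|x\|^2 .
\end{align*}
Using \eqref{id} and $\ell q=\mu$, we obtain
\[
h(x_+)-2qF(x_+)+\gamma_+\|u_+\|^2\le(1-\alpha)h(x)+\gamma_+\|p-e\|^2 .
\]
Multiplying by $A_+$ gives \eqref{step}.
\end{proof}

\section*{Proof of Theorem~\ref{t:pot}}
\begin{proof}[Part 1]
Let $V_k=G_k\|v_k\|^2$ and $P_k=2A_kF(x_k)+V_k$. Consider an iteration with
$b=0$, so that $e=0$. Add \eqref{prox} at $z=x$ and $z=0$ with weights $1-\alpha$
and $\alpha$. Combining the squares and dropping $-\mu(1-\alpha)\|y-x\|^2$ gives
\[
2F(x_+)+\gamma_+\|v_+\|^2\le2(1-\alpha)F(x)+\ell\|y-(1-\alpha)x\|^2
-\alpha\mu\|y\|^2 .
\]
By \eqref{id}, $y-(1-\alpha)x$ is $\alpha$ times the convex combination
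$((1-\alpha)\gamma v+\alpha\mu y)/\gamma_+$. So the last two terms add up to at
most $(1-\alpha)\gamma\|v\|^2$, and $P_+\le P$.

For any weights, $b_0=0$, and hence $P_1\le2F(x_0)+\gamma_0R^2$. Moreover
$y_0=x_0$, so \eqref{prox} at $z=0$ gives
$2F(x_1)+\ell_0\|x_1\|^2\le(\ell_0-\mu)R^2$. In particular $\|x_1\|\le R$.
Expanding $\gamma_1\|v_1\|^2=\ell_0\|x_1-(1-\alpha_0)x_0\|^2$ and using
\eqref{gam}, we get
\[
2F(x_1)+\gamma_1\|v_1\|^2\le\bigl(\ell_0(2-\alpha_0)^2-\mu\bigr)R^2
=(1-\alpha_0)(4\ell_0+\gamma_0-\mu)R^2 .
\]
Thus $P_1\le D$ for any weights. With no memory, $2A_kF(x_k)\le P_k\le D$.
\end{proof}

\begin{proof}[Part 2]
For $k\ge1$, let $U_k=G_k\|u_k\|^2$ and
\[
E_k=A_kh(x_k)+V_k+a_kb_k\|v_{k-1}\|^2,\qquad
M_k=\max\{D,E_1,U_1,\dots,E_k,U_k\}.
\]
Since $b_1=0$, $u_1=v_1$ and $P_1\le D$, we have $M_1=D$. We show that
$2A_kF(x_k)\le6M_k$ and $M_k\le De^{\Delta_k}$.

\emph{Step 1: $M_k$ controls the error.}
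By \eqref{id}, $A_kx_k=x_0+\sum_{j=1}^ka_{j-1}u_j$. Let
$\omega=\mu+\gamma_0/A_k$. Then $\omega R^2\le D$, and \eqref{AG} gives
$G_j\ge\omega(A_j-1)$ for $j\le k$. Hence
\[
\sqrt\omega\,A_k\|x_k\|\le
\sqrt{M_k}\Bigl(1+\sum_{j=1}^k\frac{A_j-A_{j-1}}{\sqrt{A_j-1}}\Bigr)
\le\sqrt{M_k}\bigl(1+2\sqrt{A_k-1}\bigr)\le\sqrt{5M_kA_k}.
\]
That is, $(\gamma_0+\mu A_k)\|x_k\|^2\le5M_k$. Together with $A_kh(x_k)\le M_k$
and \eqref{AG}, this yields
\begin{equation}\label{xb}
2A_kF(x_k)\le6M_k,\qquad G_k\|x_k\|^2\le10M_k .
\end{equation}

\emph{Step 2: the coefficients vary slowly.}
Let $W_k=\max(\mu A_k,G_k)$. By \eqref{AG},
\[
W_{k+1}-W_k\le2\mu a_k=2\sqrt{q_k}\sqrt{\mu A_{k+1}G_{k+1}}
\le2\sqrt{q_k}\,W_{k+1}.
\]
As $\sqrt{q_k}\le0.1$, it follows that $W_{k+1}\le(1+2.5\sqrt{q_k})W_k$. For
$k\ge2$, the bound $b_k\le\min(\gamma_{k-1},\mu)$ now gives
\begin{equation}\label{slow}
\frac{b_k}{G_{k-1}}\le\frac\mu{W_{k-1}}\le\frac{\rho_k\mu}{W_{k+1}},\qquad
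\rho_k\triangleq1+3\sqrt{q_{k-1}}+3\sqrt{q_k}\le1.6 .
\end{equation}
Let $t_k=\mu a_k/G_{k+1}=q_k/\alpha_k=\mu/\sqrt{\ell_k\gamma_{k+1}}$. From
$\ell_k\ge\eta_d\ell_{k-1}$ and $\gamma_{k+1}\ge(1-\alpha_k)^2\gamma_k$, we get
\[
t_{k-1}\ge\sqrt{\eta_d}\,(1-\alpha_k)t_k\ge\sqrt{\eta_d}\,t_k-q_k .
\]
Since $\mu a_k/W_{k+1}\le\min(t_k,\sqrt{q_k})$, we conclude for $k\ge2$ that
\begin{equation}\label{delay}
\frac{a_kb_k}{G_{k-1}}-t_{k-1}\le(\rho_k-\sqrt{\eta_d})\sqrt{q_k}+q_k
\le\varepsilon_k\triangleq(1-\sqrt{\eta_d})\sqrt{q_k}+1.5q_{k-1}+5.5q_k .
\end{equation}

\emph{Step 3: $M_k$ grows slowly.}
For $k\ge2$, the point $y_k$ is a convex combination of $x_k$, $v_k$ and
$v_{k-1}$. As $G_{k-1}\le G_k$, \eqref{xb} gives
$G_{k-1}\|v_{k-1}-y_k\|^2\le(1+\sqrt{10})^2M_k$. By \eqref{slow} and $b_k\le\mu$,
\begin{equation}\label{eb}
G_{k+1}\|e_k\|^2\le1.6(1+\sqrt{10})^2q_k^2M_k\le(5.3q_k)^2M_k .
\end{equation}
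This also holds for $k=1$, because $e_1=0$. Next,
$G_k+a_kb_k=(1-t_k)G_{k+1}$, so the Cauchy--Schwarz inequality gives
$G_{k+1}\|p_k\|^2\le(1-t_k)(V_k+a_kb_k\|v_{k-1}\|^2)$. Hence
\[
A_kh(x_k)+G_{k+1}\|p_k\|^2\le E_k-t_kV_k\le M_k .
\]
Expand $\|p_k-e_k\|^2$ in \eqref{step}. By \eqref{eb}, the two terms containing
$e_k$ contribute at most $(10.6+0.3)q_kM_k$. By \eqref{xb}, the last term of
\eqref{step} is at most $6q_kM_{k+1}$. Thus
\[
A_{k+1}h(x_{k+1})+U_{k+1}\le E_k-t_kV_k+17q_kM_{k+1}.
\]
Moreover,
\[
V_{k+1}\le U_{k+1}+2G_{k+1}\langle v_{k+1},e_k\rangle\le U_{k+1}+11q_kM_{k+1},
\]
and \eqref{delay} gives
$a_{k+1}b_{k+1}\|v_k\|^2\le(t_k+\varepsilon_{k+1})V_k$. On adding these three
inequalities, the terms $t_kV_k$ cancel. So both $E_{k+1}$ and $U_{k+1}$ are at
most $E_k+\varepsilon_{k+1}V_k+28q_kM_{k+1}$, and
\[
M_{k+1}\le(1+\varepsilon_{k+1})M_k+28q_kM_{k+1}.
\]
For $0\le q\le0.01$ we have $(1-28q)^{-1}\le e^{33q}$. Therefore
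\[
M_k\le D\exp\sum_{j=1}^{k-1}(\varepsilon_{j+1}+33q_j)\le De^{\Delta_k},
\]
and \eqref{xb} completes the proof.
\end{proof}

\section*{Proof of Lemma~\ref{l:growth}}
\begin{proof}
We estimate increments of square roots, as in \cite[Lemma~2.2.4]{Nesterov}, but
for $A_k$ and $G_k$ together. By \eqref{AG},
\[
\sqrt{A_+}-\sqrt A\ge\frac a{2\sqrt{A_+}}=\frac{\sqrt{G_+}}{2\sqrt\ell},\qquad
\sqrt{G_+}-\sqrt G\ge\frac{\sigma a}{2\sqrt{G_+}}
=\frac{\sigma\sqrt{A_+}}{2\sqrt\ell}.
\]
Let $z_k=(\sqrt{\sigma_kA_k},\sqrt{G_k})^T$,
$z'=(\sqrt{\sigma_kA_{k+1}},\sqrt{G_{k+1}})^T$,
$s=\frac12\sqrt{\sigma_k/\ell_k}$ and
$J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The two
inequalities say that $z'\ge z_k+sJz'$ entrywise. All entries are non-negative
and $\sigma_{k+1}\ge\sigma_k$, so repeated substitution gives
\[
z_{k+1}\ge z'\ge\sum_{i\ge0}(sJ)^iz_k\ge e^{sJ}z_k .
\]
Hence $z_k\ge e^{\Theta_kJ}(\sqrt\mu,\sqrt{\gamma_0})^T$. The first coordinate is
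the claim.
\end{proof}

\section*{Proof of Theorem~\ref{t:main}}
\begin{proof}
Let $\delta=\frac12\sqrt{\mu/\bar L_k}\le\frac12$ and
$\theta=(k+1)\delta\sqrt{\sigma_k/\mu}$. Then $S_k(\bar L_k)=2\sinh\theta$, and
$\Theta_j\ge j\delta$ for $j\le k$. By Theorem~\ref{t:pot}, it suffices to bound
$A_k$ from below by the appropriate multiple of $\sinh^2\theta$.

1) Here $(\gamma_0-\mu)\sinh^2\delta\le3\bar L_k\cdot\frac43\delta^2=\mu$, and
therefore $(\gamma_0-\mu)\cosh^2\delta\le\gamma_0$. By Lemma~\ref{l:growth},
\[
\sqrt{\mu A_k}\ge\sqrt{\gamma_0-\mu}\,
(\sinh\delta\cosh k\delta+\cosh\delta\sinh k\delta)
=\sqrt{\gamma_0-\mu}\,\sinh\theta ,
\]
which proves \eqref{main1}.

2) Lemma~\ref{l:growth} gives $2\mu A_k\ge(\gamma_0+\mu)\sinh^2\Theta_k$, so it
remains to compare $\theta$ with $\Theta_k$. First,
$\theta\le2\sqrt2\,k\delta\le3\Theta_k$. We claim that also
$\theta\le\Theta_k+3$. This is clear with no memory. For the standard weights,
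\eqref{AG} gives $\gamma_j\ge\mu(1-1/A_j)$. With Lemma~\ref{l:growth}, we obtain
for $1\le j<k$
\[
\sqrt{\sigma_{j+1}/\mu}\ge\sqrt{2-1/A_j}\ge\sqrt2-\frac1{2A_j}
\ge\sqrt2-\frac1{\cosh^2j\delta}.
\]
Since $\sum_{j\ge1}\cosh^{-2}(j\delta)\le1/\delta$ and $\sigma_0=\sigma_1=\mu$,
summation gives $\Theta_k\ge\delta(\sqrt2\,k-1-1/\delta)\ge\theta-3$, as claimed.
Finally, $(1-e^{-2t})/t$ decreases in $t>0$. So if $\theta\ge\Theta_k$, then
\[
\sinh\theta\le\frac\theta{\Theta_k}\,e^{\theta-\Theta_k}\sinh\Theta_k
\le3e^3\sinh\Theta_k .
\]
The outer inequality is trivial if $\theta<\Theta_k$. This proves \eqref{main2}.
\end{proof}

\end{document}
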